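# Approximation of Gaussian Sobolev Functions by Networks with One Hidden Layer: Removing Large Weights at Quasi-Polynomial Cost in $L^p$, $p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ have norm at most $1$ and gradient norm at most $L$ in the Gaussian-weighted space $L^2(\mathbb R^d)$. Suppose that $f$ is within $E$, in that space, of a network with one hidden layer of $n$ square-integrable units, with arbitrary activation and arbitrary weights. We prove that, for $1\le p<2$, $f$ is within $E+\varepsilon$ in the weighted $L^p$ norm of a logistic network with one hidden layer whose width and weights are at most $(n/\varepsilon)^{C_p\log(nL/\varepsilon)}$. This bound does not depend on $d$. The statement fails for $p=2$, but it holds there if $|f|\le1$ and the output is clipped. The proof rests on a decomposition of low-rank tensors without cancellation.

## 1. Introduction

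A feedforward network with $d$ inputs, one hidden layer and a linear output computes

$$N(x)=\sum_{i=1}^{n}c_i\,\sigma(w_i\cdot x+\theta_i),\qquad x\in\mathbb R^d. \tag{1.1}$$

The degree of approximation by such networks is usually measured against the width $n$ alone. Mhaskar [1] obtained the order $n^{-r/d}$ for Sobolev classes of smoothness $r$. Maiorov and Meir [2] treated exponential weights on $\mathbb R^d$, and Wang, Yang and Jing [3] treated the Chebyshev weight on the cube.

The proofs in [1, 3] first approximate by a polynomial. They then replace each monomial $x^s$ by a difference quotient of the activation, whose step $h$ tends to zero. The resulting coefficients have size $h^{-|s|}$ and almost cancel. Morina and Holler [4] showed that the parameters in Mhaskar's construction can grow exponentially.

It is natural to ask whether such cancellation gives a network any real power. By the results of Maurey, Jones and Barron (see [5]), a small value of $\sum|c_i|$ permits a small width in every dimension. Our question is the converse: does a small width permit small weights? The answer also matters for lower bounds, since correlation arguments such as those of [6, 7] need a bound on the weights.

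The closest results known to us change either the depth or the domain. Goldmann, Håstad and Razborov [8] removed large weights from threshold circuits by adding a layer. Vardi and Shamir [9] did so for ReLU networks, under assumptions on the target and the input distribution, by raising the depth from $k$ to $3k+3$. Li, Reichman, Williams and Wu [10] bounded the weights of depth-two sigmoid circuits on Boolean inputs. In our setting, a direct polynomial expansion gives a bound exponential in $\min\{n,d,L^2/\varepsilon^2\}$.

We prove a quasi-polynomial bound that keeps a single hidden layer (Theorem 3.2). The weight is Gaussian and the target belongs to a Sobolev class. The given error is measured in $L^2$, the new error is measured in $L^p$ with $p<2$, and the width is allowed to grow. If $n$, $L$ and $1/\varepsilon$ are polynomial in $d$, then width and weights of size $d^{O(\log d)}$ suffice. As in [3], we treat polynomials first and networks second.

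## 2. Multivariate Hermite Polynomial Approximation

Throughout, $d\ge2$, $\omega(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$, and

$$\|f\|_{p,\omega}=\Big(\int_{\mathbb R^d}|f(x)|^p\omega(x)\,dx\Big)^{1/p}. \tag{2.1}$$

For $L\ge1$, the real functions to be approximated form the class

$$\Psi^d(L)=\{f:\ \|f\|_{2,\omega}\le1,\ \ \|\,|\nabla f|\,\|_{2,\omega}\le L\}. \tag{2.2}$$

Let $\mathcal R_n$ consist of the sums $\sum_{i=1}^n g_i(w_i\cdot x)$ in which $|w_i|=1$ and each term is real and lies in $L_{2,\omega}$. This set contains every network (1.1) with a measurable activation of at most exponential growth, whatever its weights. Put

$$E_n(f)=\inf_{F\in\mathcal R_n}\|f-F\|_{2,\omega}. \tag{2.3}$$

We recall two standard facts [11]. First, the orthogonal projection $\Pi_m$ onto polynomials of degree at most $m$ satisfies

$$\|f-\Pi_mf\|_{2,\omega}\le m^{-1/2}\|\,|\nabla f|\,\|_{2,\omega},\qquad \|\partial_j\Pi_mf\|_{2,\omega}\le m^{1/2}\|f\|_{2,\omega}. \tag{2.4}$$

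Second, let $h_k$ be the normalized univariate Hermite polynomials. For real unit vectors $w,w'$, the function $h_k(w\cdot x)$ is orthogonal to all polynomials of lower degree, and

$$\int h_k(w\cdot x)\,h_k(w'\cdot x)\,\omega(x)\,dx=(w\cdot w')^k. \tag{2.5}$$

Hence $w^{\otimes k}\mapsto h_k(w\cdot x)$ extends to a complex linear isometry $J_k$ from the symmetric tensors in $(\mathbb C^d)^{\otimes k}$ into $L_{2,\omega}$. The ranges of different $J_k$ are orthogonal.

### 2.1. A Decomposition of Low-Rank Tensors

For matrices, $\|\cdot\|_{\rm tr}$ denotes the trace norm and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm. We repeatedly use $\|AB\|_{\rm tr}\le\|A\|_{\rm HS}\|B\|_{\rm HS}$.

A finite family of vectors $(v_a)$, some of which may be zero, is a *Parseval frame* if $\sum_av_av_a^*=I$. In that case $|v_a|\le1$, and $|\sum b_av_a|^2\le\sum|b_a|^2$ for all scalars $b_a$.

Step 2 of the next proof is a quantitative form of the no-hiding, or no-masking, principle of quantum information theory [12, 13].

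**Lemma 2.1.** *There is an absolute constant $c>0$ with the following property. Let $M_1,\dots,M_D$ be complex matrices of the same size. Put $M(v)=\sum_jv^{(j)}M_j$ for $v=(v^{(1)},\dots,v^{(D)})\in\mathbb C^D$, and*

$$X=\operatorname{tr}\Big(\sum_jM_jM_j^*\Big)^{1/2},\qquad Y=\operatorname{tr}\Big(\sum_jM_j^*M_j\Big)^{1/2}.$$

*Then $\mathbb C^D$ has a Parseval frame $v_0,\dots,v_{2D-2}$ such that*

$$\|M(v_0)\|_{\rm tr}^2+(1+c)\sum_{a\ge1}\|M(v_a)\|_{\rm tr}^2\le XY. \tag{2.6}$$

*Proof.* We may assume that some $M_j\ne0$.

*Step 1: a quadratic majorant.* Define the positive semidefinite matrices

$$\rho=X^{-1}\Big(\sum M_jM_j^*\Big)^{1/2},\qquad \tau=Y^{-1}\Big(\sum M_j^*M_j\Big)^{1/2},$$

both of trace one. Every $M_j$ vanishes on the kernel of $\tau$ and maps into the range of $\rho$. After restricting to the ranges of $\tau$ and $\rho$, we may assume that both are invertible. Put $\kappa=Y/X$ and

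$$Q_1(v)=\|\rho^{-1/2}M(v)\|_{\rm HS}^2,\quad Q_2(v)=\|M(v)\tau^{-1/2}\|_{\rm HS}^2,\quad Q=\tfrac12(\kappa Q_1+\kappa^{-1}Q_2).$$

Both $Q_1(v)$ and $Q_2(v)$ are at least $\|M(v)\|^2_{\rm tr}$. As Hermitian forms on $\mathbb C^D$, they have traces $X^2$ and $Y^2$. Therefore

$$\|M(v)\|_{\rm tr}^2\le Q(v),\qquad \operatorname{tr}Q=XY. \tag{2.7}$$

*Step 2: a gain in every complex plane.* We claim that there is an absolute $\eta\in(0,1/5]$ such that every two-dimensional subspace $V$ on which $Q$ is positive definite contains a vector $w$ with

$$Q(w)=1,\qquad \|M(w)\|^2_{\rm tr}\le1-\eta. \tag{2.8}$$

Suppose that $V$ contains no such vector. Take any $w\in V$ with $Q(w)=1$, and let $s=\|M(w)\|_{\rm tr}$, so that $1-\eta<s^2\le1$. We have

$$\frac\kappa2\big(Q_1(w)-s^2\big)+\frac1{2\kappa}\big(Q_2(w)-s^2\big)=1-\frac{\kappa+\kappa^{-1}}2s^2\le\eta .$$

Both terms on the left are nonnegative. It follows that $(\kappa+\kappa^{-1})/2\le5/4$, hence $1/2\le\kappa\le2$, and then $Q_1(w),Q_2(w)\le s^2+4\eta$.

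Let $U_w$ be the partial isometry in the polar decomposition of $M(w)$, so that $\operatorname{tr}(U_w^*M(w))=s$. Put $Z(w)=M(w)\tau^{-1/2}$. Expanding the squares gives

$$\begin{aligned}
\|\rho^{-1/2}M(w)-\rho^{1/2}U_w\|_{\rm HS}^2+\|\rho^{1/2}(I-U_wU_w^*)\|_{\rm HS}^2&=Q_1(w)-2s+1\le5\eta,\\
\|Z(w)-U_w\tau^{1/2}\|_{\rm HS}^2+\|(I-U_w^*U_w)\tau^{1/2}\|_{\rm HS}^2&=Q_2(w)-2s+1\le5\eta.
\end{aligned} \tag{2.9}$$

Write $A\approx B$ if $\|A-B\|_{\rm tr}$ is at most an absolute constant times $\sqrt\eta$. By (2.9),

$$Z(w)Z(w)^*\approx Z(w)\tau^{1/2}U_w^*=M(w)U_w^*\approx\rho\,U_wU_w^*\approx\rho .$$

Now let $u,v$ be a $Q$-orthonormal basis of $V$, and put $w_j=(u+\mathrm i^{\,j}v)/\sqrt2$. Since $Z$ is linear and $\sum_{j=0}^3\mathrm i^{\,j}=0$,

$$Z(u)Z(v)^*=\frac12\sum_{j=0}^3\mathrm i^{\,j}Z(w_j)Z(w_j)^*\approx0 .$$

On the other hand, the second line of (2.9) shows that $U_u^*Z(u)$ and $U_v^*Z(v)$ are within $2\sqrt{5\eta}$ of $\tau^{1/2}$ in Hilbert–Schmidt norm. Thus

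$$\tau\approx U_u^*Z(u)Z(v)^*U_v\approx0.$$

Since $\|\tau\|_{\rm tr}=1$, this is impossible when $\eta$ is a sufficiently small absolute constant. The claim follows.

*Step 3: the frame.* Choose an orthonormal basis $u_1,\dots,u_D$ that diagonalizes $Q$, with eigenvalues $\lambda_j$. If $\lambda_j=0$, then $M(u_j)=0$, and we put $u_j$ in the frame.

Give each remaining index the mass $r_j=\lambda_j$. As long as two masses $r_j,r_l$ are positive, subtract $\mu=\min(r_j,r_l)$ from both. Choose a $Q$-orthonormal basis $w,w'$ of $\operatorname{span}(u_j,u_l)$ with $w$ satisfying (2.8), and put $\sqrt\mu\,w$ and $\sqrt\mu\,w'$ in the frame. This basis differs from $u_j/\sqrt{\lambda_j},\,u_l/\sqrt{\lambda_l}$ by a unitary $2\times2$ matrix, so

$$\mu(ww^*+w'w'^*)=\frac{\mu}{\lambda_j}u_ju_j^*+\frac{\mu}{\lambda_l}u_lu_l^*. \tag{2.10}$$

By (2.7) and (2.8), the two new vectors contribute at most $(2-\eta)\mu$ to $\sum_{a\ge1}\|M(v_a)\|^2_{\rm tr}$.

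Each step exhausts a mass. At the end we have therefore chosen at most $2D-2$ vectors, and at most one mass $r=r_j$ is still positive. Put $v_0=\sqrt{r/\lambda_j}\,u_j$, or $v_0=0$ and $r=0$ if no mass remains. Add zero vectors if necessary. By (2.10) the family is a Parseval frame. With $1+c=2/(2-\eta)$, the left side of (2.6) is at most

$$r+2\sum\mu=\operatorname{tr}Q=XY. \qquad\square$$

Let $T\in(\mathbb C^D)^{\otimes k}$ have Euclidean norm $\|T\|$. For $A\subset\{1,\dots,k\}$, the *flattening* $T_A$ is the matrix whose rows are labelled by the indices in $A$ and whose columns are labelled by the other indices. A *product tensor* has the form $y_1\otimes\dots\otimes y_k$. All flattenings of a sum of $n$ product tensors have rank at most $n$.

The next proof contracts one index at a time while tracking a potential, in the spirit of the conditioning arguments of [14]. Its restriction to logarithmically many exceptional indices has an algebraic analogue in the rank concentration of [15].

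**Theorem 2.2.** *There is an absolute constant $C_0$ with the following property. Suppose that all flattenings of $T\in(\mathbb C^D)^{\otimes k}$, $k\ge1$, have rank at most $n$, and let $0<\varepsilon\le1/2$. Then there are at most $(2kD)^{C_0\log(n/\varepsilon)}$ product tensors $S_j$ such that*

$$\Big\|T-\sum_jS_j\Big\|\le\varepsilon\|T\|,\qquad \sum_j\|S_j\|^2\le\|T\|^2. \tag{2.11}$$

*Proof.* For any tensor of order $k\ge0$, define

$$\nu(T)=2^{-k}\sum_{A\subset\{1,\dots,k\}}\|T_A\|_{\rm tr}.$$

For a word $\alpha\in\{0,\dots,2D-2\}^k$, let $|\alpha|$ be the number of its nonzero letters. We show by induction on $k$ that every $T$ admits a Parseval frame $(e_\alpha)$ of product tensors with

$$\sum_\alpha(1+c)^{|\alpha|}\,|\langle T,e_\alpha\rangle|^2\le\nu(T)^2. \tag{2.12}$$

The case $k=0$ is trivial. For $k\ge1$, let $T[v]=\sum_jv^{(j)}T_{j,\cdot}$ be the contraction of the first index with $v$. Apply Lemma 2.1 to the block diagonal matrices

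$$M(v)=2^{-(k-1)}\bigoplus_{A\subset\{2,\dots,k\}}T[v]_A .$$

Then $\|M(v)\|_{\rm tr}=\nu(T[v])$. Placing the $D$ matrices $(T_{j,\cdot})_A$ side by side gives $T_A$, and stacking them gives $T_{A\cup\{1\}}$. Hence

$$X=2^{-(k-1)}\sum_{A\not\ni1}\|T_A\|_{\rm tr},\qquad Y=2^{-(k-1)}\sum_{A\ni1}\|T_A\|_{\rm tr},$$

and $XY\le\big((X+Y)/2\big)^2=\nu(T)^2$. The lemma thus gives a Parseval frame $(v_a)$ with

$$\nu(T[v_0])^2+(1+c)\sum_{a\ge1}\nu(T[v_a])^2\le\nu(T)^2 .$$

For each $a$, let $(e^{a}_\beta)$ be the frame given by the induction hypothesis for $T[v_a]$, and put $e_{a\beta}=\overline{v_a}\otimes e^a_\beta$. These tensors form a Parseval frame, and $\langle T,e_{a\beta}\rangle=\langle T[v_a],e^a_\beta\rangle$. This proves (2.12).

The rank hypothesis gives $\nu(T)\le\sqrt n\,\|T\|$. Let $t=\lceil\log(n/\varepsilon^2)/\log(1+c)\rceil$. In the expansion $T=\sum\langle T,e_\alpha\rangle e_\alpha$, keep the terms with $|\alpha|\le t$. The remainder has squared norm at most

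$$\sum_{|\alpha|>t}|\langle T,e_\alpha\rangle|^2\le(1+c)^{-t}n\|T\|^2\le\varepsilon^2\|T\|^2 .$$

At most $(1+k(2D-2))^t\le(2kD)^t$ terms are kept. Their squared norms add up to at most $\sum|\langle T,e_\alpha\rangle|^2=\|T\|^2$. $\square$

Under this hypothesis the bound cannot be made polynomial. Take $D=k$ and let $T$ be the determinant tensor. Its flattenings have rank at most $n=2^k$, and $\|T\|^2=k!$. Hadamard's inequality gives $|\langle T,S\rangle|\le\|S\|$ for every product tensor $S$. So (2.11) with $\varepsilon=1/2$ forces $\sum\|S_j\|\ge k!/2$, and it requires at least $k!/4=n^{(1-o(1))\log_2k}$ terms.

### 2.2. Approximation of Ridge Sums by Planar Polynomials

Call a polynomial on $\mathbb R^d$ *planar* if it depends only on the orthogonal projection of $x$ onto some two-dimensional subspace.

We use Banach's theorem [16]: if $S$ is a symmetric tensor of order $k$ over a finite-dimensional complex Hilbert space, then

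$$\sup_{|y_1|,\dots,|y_k|\le1}|\langle S,y_1\otimes\dots\otimes y_k\rangle|=\sup_{|z|\le1}|\langle S,z^{\otimes k}\rangle| .$$

By the separation theorem, the symmetrization of any product tensor of norm at most one therefore lies in the convex hull of the compact set $\{z^{\otimes k}:|z|\le1\}$.

**Theorem 2.3.** *Let $F\in\mathcal R_n$, $D=\min(n,d)$, $m\ge1$ and $0<\varepsilon\le1/2$. There are finitely many real planar polynomials $\varphi_j$ of degree at most $m$ such that*

$$\begin{aligned}
\Big\|\Pi_mF-\sum_j\varphi_j\Big\|_{2,\omega}&\le\varepsilon\|F\|_{2,\omega},\\
\sum_j\|\varphi_j\|_{2,\omega}&\le\sqrt{m+1}\,(2mD)^{C_0\log(n/\varepsilon)}\|F\|_{2,\omega}.
\end{aligned} \tag{2.13}$$

*Proof.* Write $F=\sum_ig_i(w_i\cdot x)$ and $g_i=\sum_kb_{ik}h_k$. Then

$$\Pi_mF=\sum_{k=0}^mJ_kT_k,\qquad T_k=\sum_{i=1}^nb_{ik}w_i^{\otimes k},\qquad \sum_k\|T_k\|^2\le\|F\|^2_{2,\omega}.$$

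The term with $k=0$ is constant, hence planar. For $k\ge1$, the tensor $T_k$ is a sum of $n$ product tensors over the complex span of the $w_i$, which has dimension at most $D$.

Apply Theorem 2.2 to $T_k$ and symmetrize the approximant. This does not increase the error, because $T_k$ is symmetric. By Banach's theorem and the Cauchy–Schwarz inequality, we obtain a tensor

$$T_k'=\sum_j a_{kj}z_{kj}^{\otimes k},\qquad |z_{kj}|\le1,\quad a_{kj}\ge0,$$

with $\|T_k-T_k'\|\le\varepsilon\|T_k\|$ and $\sum_ja_{kj}\le(2mD)^{C_0\log(n/\varepsilon)}\|T_k\|$.

For $z\in\mathbb C^d$, choose a real plane containing $\operatorname{Re}z$ and $\operatorname{Im}z$. The tensor $z^{\otimes k}$ is a complex linear combination of tensors $w^{\otimes k}$ with $w$ in this plane. So $J_k(z^{\otimes k})$ is a planar polynomial of norm $|z|^k$.

Take for the $\varphi_j$ the constant term and the polynomials $a_{kj}\operatorname{Re}J_k(z_{kj}^{\otimes k})$. The errors $J_k(T_k-T_k')$ are mutually orthogonal and $F$ is real, which gives the first inequality in (2.13). The second follows from $\sum_{k\le m}\|T_k\|\le\sqrt{m+1}\,\|F\|_{2,\omega}$. $\square$

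Two features of this theorem matter below: (i) the bound involves only the norm of $F$, however large its individual terms are; (ii) neither the degree nor the dimension appears in the exponent.

## 3. Approximation by Feedforward Networks with Bounded Weights

Let $H$ be the indicator function of $[0,\infty)$. We assume that the activation $\sigma$ is measurable and satisfies, for some constant $C_\sigma\ge1$, the following conditions.

1. $|\sigma(t)|\le C_\sigma$ for all $t$.
2. $\int_{\mathbb R}|\sigma(t)-H(t)|^2dt\le C_\sigma^2$.

Examples are the logistic function, $H$ itself, and the ramp $t_+-(t-1)_+$, which is a difference of two ReLU units. The networks with width and weights at most $B$ form the class

$$\mathcal F(B)=\Big\{\sum_{i=1}^{\ell}c_i\sigma(w_i\cdot x+\theta_i):\ \ell\le B,\ \sum_i|c_i|\le B,\ |w_i|\le B,\ |\theta_i|\le B\Big\}. \tag{3.1}$$

In this section $1\le p<2$ and $a=1/p-1/2$. The letter $C$ denotes constants that depend only on $p$ and $C_\sigma$.

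**Theorem 3.1.** *Let $\sigma$ satisfy (1) and (2). Let $G=\sum_j\varphi_j$ be a finite sum of real planar polynomials of degree at most $m$, with $\sum_j\|\varphi_j\|_{2,\omega}\le K$ and $m,K\ge1$. For every $0<\delta\le1/2$ there is $N\in\mathcal F\big((mK/\delta)^C\big)$ such that*

$$\|G-N\|_{p,\omega}\le\delta. \tag{3.2}$$

*Proof.* We cut off each polynomial in its own plane and then follow Barron's argument [5].

Write $\varphi_j(x)=q_j(P_jx)$, where $P_j$ is a $2\times d$ matrix with orthonormal rows. Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that equals $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. Put

$$R^2=\frac2a\log\frac{3K}\delta\ge1,\qquad u_j(y)=q_j(y)\chi(y/R),\qquad U(x)=\sum_ju_j(P_jx).$$

The set $\{|P_jx|>R\}$ has Gaussian measure $e^{-R^2/2}$. Hölder's inequality gives

$$\|G-U\|_{p,\omega}\le Ke^{-aR^2/2}=\delta/3. \tag{3.3}$$

On $|y|\le2R$ the planar Gaussian density is at least $(2\pi)^{-1}e^{-2R^2}$. By (2.4), the derivatives of $u_j$ of order at most three therefore have unweighted $L^2(\mathbb R^2)$ norms at most $Cm^{3/2}e^{R^2}\|\varphi_j\|_{2,\omega}$. Since $(1+|\xi|)^{-2}\in L^2(\mathbb R^2)$, a bound of the same form holds for $\int(1+|\xi|)|\widehat u_j(\xi)|\,d\xi$. Fourier inversion now gives a positive measure $\mu$ such that

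$$U(x)=\int\cos(\xi\cdot x+b)\,d\mu(\xi,b),\qquad \int(1+|\xi|)\,d\mu\le K_1:=Cm^{3/2}K\Big(\frac{3K}\delta\Big)^{2/a}. \tag{3.4}$$

For $S\ge1$, let $\mathcal C$ be the closed convex hull in $L_{2,\omega}$ of the functions $\pm\sigma(w\cdot x+\theta)$ with $|w|,|\theta|\le S^5$. Write $\xi=|\xi|e$ with $|e|=1$, and let $g(s)=\cos(|\xi|s+b)/(1+|\xi|)$, so that $|g|,|g'|\le1$. The function

$$g(-S)H(s+S)+\int_{-S}^Sg'(r)H(s-r)\,dr \tag{3.5}$$

equals $g$ on $[-S,S]$ and is bounded by $1$. Its Gaussian $L^2$ distance from $g$ is thus at most $2/S$.

The coefficients in (3.5) have total mass at most $3S$. By condition (2), replacing a step $H(s-r)$ by $\sigma(S^4(s-r))$ changes it by at most $C_\sigma S^{-2}$ in norm. Hence $g(e\cdot x)$ is within $5C_\sigma/S$ of $3S\,\mathcal C$. Choose $S=15C_\sigma K_1/\delta$. By (3.4) and convexity, $U$ is within $\delta/3$ of $3SK_1\mathcal C$ in $L_{2,\omega}$.

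We use Maurey's lemma [5, Lemma 1] in the following form. In a Hilbert space, each point of the closed convex hull of a set of vectors of norm at most $C_\sigma$ is within $2C_\sigma/\sqrt\ell$ of a convex combination of $\ell$ of them. With $\ell=\lceil(18C_\sigma SK_1/\delta)^2\rceil$, this gives a network $N$ with $\ell$ units such that $\sum|c_i|\le3SK_1$ and $\|U-N\|_{2,\omega}\le2\delta/3$.

Together with (3.3), this proves (3.2). The numbers $\ell$, $3SK_1$ and $S^5$ are all at most $(mK/\delta)^C$. $\square$

Theorems 2.3 and 3.1 combine to give the main result. Write $[t]=\max(-1,\min(1,t))$ for clipping.

**Theorem 3.2.** *Let $\sigma$ satisfy (1) and (2), and let $1\le p<2$. Let $f\in\Psi^d(L)$, $n\ge1$, $D=\min(n,d)$ and $0<\varepsilon\le1/2$. Then there is a network $N\in\mathcal F(B)$ with*

$$\|f-N\|_{p,\omega}\le E_n(f)+\varepsilon,\qquad B=\Big(\frac n\varepsilon\Big)^{C\log(DL/\varepsilon)}. \tag{3.6}$$

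*If $|f|\le1$, the same network also satisfies $\|f-[N]\|_{2,\omega}\le E_n(f)+\varepsilon$.*

*Proof.* Choose $F\in\mathcal R_n$ with $\|f-F\|_{2,\omega}\le E_n(f)+\varepsilon/4$. Since $E_n(f)\le1$, we have $\|F\|_{2,\omega}\le3$. With $m=\lceil16L^2/\varepsilon^2\rceil$, (2.4) gives

$$\|f-\Pi_mF\|_{2,\omega}\le\|f-\Pi_mf\|_{2,\omega}+\|f-F\|_{2,\omega}\le E_n(f)+\varepsilon/2 .$$

Apply Theorem 2.3 with $\varepsilon/12$ in place of $\varepsilon$. It gives a sum $G$ of planar polynomials as in Theorem 3.1, with

$$\|f-G\|_{2,\omega}\le E_n(f)+3\varepsilon/4,\qquad \log K\le C\log(n/\varepsilon)\log(DL/\varepsilon).$$

Theorem 3.1 with $\delta=\varepsilon^2/32$ now yields (3.6).

If $|f|\le1$, then $|f-[G]|\le|f-G|$ pointwise. Moreover,

$$\|[G]-[N]\|^2_{2,\omega}\le2\|G-N\|_{1,\omega}\le\varepsilon^2/16.$$

The last assertion follows. $\square$

We note two things about this theorem.

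(i) It is a converse to Barron's theorem, up to the quasi-polynomial loss and the change of norm. By (3.4), $f$ is within $E_n(f)+\varepsilon$ in $L_{p,\omega}$ of a function whose Fourier measure has first moment at most $B$.

(ii) Without clipping, the restriction $p<2$ is necessary on $\Psi^d(L)$. The function $f(x)=e^{Lx_1-L^2}$ lies in this class and satisfies $E_1(f)=0$, $\|f\|_{2,\omega}=1$ and $\|f\|_{1,\omega}=e^{-L^2/2}$. For every $N\in\mathcal F(B)$,

$$\|f-N\|_{2,\omega}\ge\int(f-N)f\,\omega\,dx\ge1-C_\sigma Be^{-L^2/2}.$$

An $L^2$ error of $1/2$ therefore requires $B$ to be exponential in $L^2$.

When the given network has ReLU or threshold units, no smoothness assumption is needed.

**Corollary 3.3.** *Let $\sigma$ satisfy (1) and (2), and let $1\le p<2$ and $0<\varepsilon\le1/2$. Let $F$ be a network with one hidden layer of $n$ ReLU or threshold units, with arbitrary weights, such that $\|F\|_{2,\omega}\le1$. Then there is $N\in\mathcal F\big(e^{C\log^2(n/\varepsilon)}\big)$ with $\|F-N\|_{p,\omega}\le\varepsilon$.*

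*Proof.* Let $x,y$ be independent standard Gaussian vectors, and put $x_t=x\cos t+y\sin t$. Define $\delta\in(0,1/2)$ by $4(2n\sqrt\delta)^a=\varepsilon/2$. Let $t_j=\arccos(1-j\delta)$ for $j=1,2$, so that $t_2\le\pi\sqrt\delta$. The random variable

$$\Delta=F(x)-F(x_{t_1})-F(x_{-t_1})+\tfrac12F(x_{t_2})+\tfrac12F(x_{-t_2})$$

has $L^2$ norm at most $4$.

If $w_i\ne0$, the stationary process $w_i\cdot x_t+\theta_i$ almost surely has at most two zeros in each period. It therefore vanishes somewhere on $[-t_2,t_2]$ with probability at most $2\sqrt\delta$. If this happens for no such unit, then $F(x_t)$ is a linear combination of $1$, $\cos t$ and $\sin t$ on that interval, and $\Delta=0$. Put $f=F-\mathbb E(\Delta\mid x)$. The Jensen and Hölder inequalities give

$$\|F-f\|_{p,\omega}\le4(2n\sqrt\delta)^a=\varepsilon/2 .$$

Averaging over $y$ preserves the direction of each ridge function, so $f\in\mathcal R_n$. By Mehler's formula [11], $f$ is obtained from $F$ by multiplying its Hermite component of degree $k$ by $2(1-\delta)^k-(1-2\delta)^k$. This factor lies in $[0,2e^{-k\delta}]$, so $f/2\in\Psi^d(\delta^{-1/2})$. Apply Theorem 3.2 to $f/2$ with accuracy $\varepsilon/4$, and double the resulting network. $\square$

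The last consequence is a version of the discriminator lemma of [6] that needs no bound on the weights.

**Corollary 3.4.** *Let $f\in\Psi^d(L)$, $0<\varepsilon\le1/2$ and $\beta>0$. Suppose that a measurable function $g$ with $|g|\le1$ satisfies*

$$\int fg\,\omega\,dx\ge3\varepsilon,\qquad \Big|\int_Ag\,\omega\,dx\Big|\le\beta\quad\text{for every half-space }A .$$

*If $E_n(f)\le\varepsilon$, then $n\ge\varepsilon\,(\varepsilon/\beta)^{c_1/\log(dL/\varepsilon)}$, where $c_1>0$ is an absolute constant.*

*Proof.* Apply Theorem 3.2 with $\sigma=H$ and $p=1$. The resulting network satisfies $\int Ng\,\omega\,dx\ge\varepsilon$ and $|\int Ng\,\omega\,dx|\le B\beta$. Hence $B\ge\varepsilon/\beta$, and the claim follows from (3.6) and $D\le d$. $\square$

For instance, $f=g=\sin(|x|^2)$ satisfies the hypotheses with $L=2\sqrt d$, $\varepsilon=1/9$ and $\beta=5^{-(d-1)/4}$. The value of $\beta$ comes from integrating first over the $d-1$ directions parallel to the boundary of $A$. This function therefore needs $e^{\Omega(d/\log d)}$ units. Particular targets under the Gaussian weight can also be handled directly (see [17]); the corollary applies to every Sobolev target for which such a correlation estimate is available.

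## 4. Conclusion

For Sobolev targets under the Gaussian weight, large cancelling coefficients give a network with one hidden layer at most a quasi-polynomial advantage. Any $L^2$ accuracy attained with $n$ unrestricted units is attained up to $\varepsilon$ in $L^p$, $p<2$, by a sigmoidal network of the same depth with quasi-polynomial width and weights. For targets bounded by one, the same holds in $L^2$ once the output is clipped.

Three questions are not settled here. The first is whether the cost can be made polynomial; the determinant example shows that Theorem 2.2 cannot be so improved under its present hypothesis. The second is whether clipping can be dropped for bounded targets. The third is whether the result holds for the Chebyshev weight of [3], for which the identity (2.5) is not available.

## References

1. H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," *Neural Computation* 8 (1996), 164–177.
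2. V. Maiorov and R. S. Meir, "Approximation bounds for smooth functions in $C(\mathbb R^d)$ by neural and mixture networks," *IEEE Trans. Neural Networks* 9 (1998), 969–978.
3. J.-J. Wang, C.-Y. Yang and J. Jing, "Estimation of approximating rate for neural network in $L^p_w$ spaces," *J. Appl. Math.* (2012).
4. E. Morina and M. Holler, "On the growth of the parameters of approximating ReLU neural networks," arXiv:2406.14936.
5. A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory* 39 (1993), 930–945.
6. A. Hajnal, W. Maass, P. Pudlák, M. Szegedy and G. Turán, "Threshold circuits of bounded depth," *J. Comput. System Sci.* 46 (1993), 129–154.
7. A. Daniely, "Depth separation for neural networks," *COLT* 2017.
8. M. Goldmann, J. Håstad and A. Razborov, "Majority gates vs. general weighted threshold gates," *Comput. Complexity* 2 (1992), 277–300.
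9. G. Vardi and O. Shamir, "Neural networks with small weights and depth-separation barriers," *NeurIPS* 2020.
10. J. Li, D. Reichman, R. Williams and T. Wu, "New gate, weight and wire complexity bounds for sigmoid neural networks," arXiv:2611.21910.
11. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
12. S. L. Braunstein and A. K. Pati, "Quantum information cannot be completely hidden in correlations: implications for the black-hole information paradox," *Phys. Rev. Lett.* 98 (2007), 080502.
13. K. Modi, A. K. Pati, A. Sen(De) and U. Sen, "Masking quantum information is impossible," *Phys. Rev. Lett.* 120 (2018), 230501.
14. F. G. S. L. Brandão and A. W. Harrow, "Product-state approximations to quantum ground states," *STOC* 2013.
15. M. Agrawal, C. Saha and N. Saxena, "Quasi-polynomial hitting-set for set-depth-Δ formulas," *STOC* 2013.
16. S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.* 7 (1938), 36–44. For the real and complex tensor forms, see S. Friedland and L.-H. Lim, "Nuclear norm of higher-order tensors," *Math. Comp.* 87 (2018), 1255–1281.
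17. C. Bortolotto, F. Ganacim and R. I. Oliveira, "Depth separation for neural networks under Gaussian measure," arXiv:2610.28800.
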